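\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{frontmatter}

\title{A multi-letter mutual information characterization of the capacity of every finite-state Markoff channel without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the capacity of an arbitrary time-invariant point-to-point channel with finite input, output and state spaces, used without feedback from a given initial state distribution. Neither indecomposability nor information stability is assumed. The capacity is the limit, and also the infimum, of a sequence of $\ell$-letter max-min mutual information expressions, whose constraints come from the closed semigroup generated by the state transition matrices. With a quantile in place of the minimum, the same expressions converge to the $\epsilon$-capacity for every $\epsilon$ outside a countable set. The proof shows that the optimistic and the ordinary capacity always agree. We use this to prove that the capacities of such channels with rational probabilities are exactly the non-negative real numbers which are upper limits of computable sequences of rationals.
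\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we ask what kind of formula describes the capacity of a finite state machine channel (FSMC), also called a Markoff channel. Channels are point-to-point and have no feedback or input cost.

Blackwell, Breiman and Thomasian \cite{BBT} found the capacity of indecomposable FSMCs. For a general FSMC, Gallager \cite{Gallager} defined a lower and an upper capacity, corresponding to the worst and the best initial state. The capacity from a given initial state can lie strictly between them. There are quantile formulas for stationary channels \cite{Kieffer}, but an FSMC started from a given state need not be stationary. The formula of Verd\'u and Han \cite{VH} always applies. It optimizes a limit in probability over infinite sequences of input distributions, and makes no use of the finite state space. Li \cite{Li} encodes the operational definition in a first-order formula about random variables.

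On the negative side, Elkouss and P\'erez-Garc\'ia \cite{EG} proved that no algorithm approximates the capacity; see also \cite{BSP}. Agarwal \cite{Agarwal} deduced that their family of channels has no finite-letter characterization (FLC), that is, no formula made of mutual informations of finitely many variables on fixed alphabets under polynomial constraints. These results leave open which mutual information formula does hold, and how far from computable the capacity is. We answer both questions.

The formula is built from the closure $\mathbb M$ of the set of state transition matrices of input words. Every matrix in $\mathbb M$ can be imitated, to a given accuracy, by a word of bounded length. A \emph{cycle} is a way of sending $\ell$ letters whose effect on the state can be undone within $\mathbb M$. Its rate $\rho(s)$ is an $\ell$-letter conditional mutual information which depends on the state $s$ at which the cycle is entered. A \emph{schedule} passes through finitely many cycles, by moves which may be irreversible, and spends a fraction $\tau_i$ of the time in the $i$th cycle. These definitions are given in Section~\ref{Def}. We will prove that every FSMC has capacity
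\begin{align}\label{Main}
C=\lim_{\ell\to\infty}\ \sup_{\text{schedules}}\ \min_{s_0,\ldots,s_k}\ \sum_{i=1}^k\tau_i\rho_i(s_i),
\end{align}
where the minimum is over the state sequences which the schedule can produce. Every term of the sequence is an upper bound on $C$. Replacing the minimum by a quantile gives the $\epsilon$-capacity, for all but countably many $\epsilon$. We will also find that a rate which is achievable along some sequence of block lengths is at most $C$. In other words, $C$ equals the optimistic capacity \cite{CA}. To our knowledge, none of these statements was known for general FSMCs. Achievability is proved in Section~\ref{Ach}, the converse in Section~\ref{Conv}, and they are combined in Section~\ref{Cap}.

In Section~\ref{Val}, we will prove that a non-negative real number is the capacity of an FSMC with rational probabilities if and only if it is the upper limit of a computable sequence of rationals. This is an analogue for channels of the description, by Hochman and Meyerovitch \cite{HM}, of the entropies of multidimensional shifts of finite type.

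Several ideas come from other subjects. Compactness of the set of state distributions underlies the existence of long-run values in partially observed decision processes \cite{RSV,Renault}. Limits of words, idempotents and Simon's factorization theorem \cite{Simon} were applied to probabilistic automata in \cite{FGO}. The channel of Section~\ref{Val} combines the freezing and resetting of \cite{EG} with the probabilistic checking of counters due to Freivalds \cite{Freivalds} and Condon and Lipton \cite{CL}.

\section{Cycles and schedules}\label{Def}

In this section, we define the quantities in (\ref{Main}). An FSMC has finite input, output and state spaces $\mathbb A$, $\mathbb B$ and $\mathbb C$. In state $s$ and on input $x$, it outputs $y$ and moves to $s'$ with probability $c(y,s'|x,s)$. The initial state has law $\pi$. The encoder and decoder know $c$ and $\pi$ but do not observe the state. A known initial state corresponds to a point mass $\pi=\delta_s$. Logarithms are to base $2$, and we put $m=|\mathbb C|$ and $a=\log|\mathbb A|$.

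For $0<\epsilon<1$, let $M(n,\epsilon)$ be the largest size of a code of length $n$ with average error probability at most $\epsilon$. It is at most $|\mathbb B|^n/(1-\epsilon)$. Put $r_n(\epsilon)=\frac1n\log M(n,\epsilon)$, and let $\underline r(\epsilon)$ and $\overline r(\epsilon)$ be its lower and upper limits as $n\to\infty$. The capacity and the optimistic capacity are
\[
C=\lim_{\epsilon\downarrow0}\underline r(\epsilon),\qquad
C^{\rm opt}=\lim_{\epsilon\downarrow0}\overline r(\epsilon).
\]

For an input word $x$, let $W(y,s'|x,s)$ be the probability of the output word $y$ and final state $s'$, starting from $s$. Let $P_x(s,s')=\sum_yW(y,s'|x,s)$, and let $\mathbb M$ be the closure of the set of all $P_x$, the empty word included. This is a compact semigroup of stochastic matrices.

We recall the structure of a stochastic matrix $E$ with $E^2=E$. Each recurrent class $\Gamma$ of $E$ carries a law $\mu_\Gamma$ with support $\Gamma$, and $E(s,\cdot)=\mu_\Gamma$ for $s\in\Gamma$. Every row of $E$ is a convex combination of the $\mu_\Gamma$.

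Fix $\ell\ge1$. Words in $\mathbb A^\ell$ will be called blocks. For a law $\theta$ on $\mathbb C\times\mathbb A^\ell$, put
\[
\Phi(\theta)=\frac1\ell I(X;Y,S'|S),\qquad
(S,X,Y,S')\sim\theta(s,x)W(y,s'|x,s).
\]
The function $\Phi$ is continuous and takes values in $[0,a]$. It is concave, because $H(Y,S'|S)$ is concave in $\theta$ and $H(Y,S'|S,X)$ is linear. For a law $\mu$ on $\mathbb C$ and a law $\nu$ of a pair $(F,X)\in\mathbb M\times\mathbb A^\ell$, put
\[
(\mu*\nu)(s,x)=\mathbf E_\nu\big[(\mu F)(s)\,\mathbf 1\{X=x\}\big].
\]
This is the joint law of the state and the block when the state is drawn from $\mu$ and then moved by $F$.

The characterization has two ingredients.
\begin{enumerate}
\item Cycles: A cycle is a pair $(E,\nu)$, where $E\in\mathbb M$, $E^2=E$, and $\nu$ is a law on the compact set
\begin{align}\label{Rev}
\{(F,x)\in\mathbb M\times\mathbb A^\ell:\ EFP_xG=E\text{ for some }G\in\mathbb M\}.
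\end{align}
Its rate is the function
\[
\rho(s)=\Phi\big(E(s,\cdot)*\nu\big),
\]
which is constant on each recurrent class of $E$. The rate depends on $\nu$ only through finitely many averages of continuous functions. By Carath\'eodory's theorem, $\nu$ may be taken to have finite support.

\item Schedules: A schedule consists of cycles $(E_i,\nu_i)$ with rates $\rho_i$, matrices $T_i\in\mathbb M$ with $T_iE_i=T_i$, and weights $\tau_i\ge0$ with sum $1$, for $1\le i\le k$ and some $k$. Let $U_0,\ldots,U_k$ be the Markoff chain with $U_0\sim\pi$ and successive transition matrices $T_1,\ldots,T_k$. The yield of the schedule is the random variable
\[
Z=\sum_{i=1}^k\tau_i\rho_i(U_i).
\]
\end{enumerate}
For $0\le\epsilon<1$, define
\[
C_\ell(\epsilon)=\sup\{R:\ \Pr(Z<R)\le\epsilon\text{ for some schedule}\}.
\]
Then $C_\ell(0)$ is the $\ell$th term in (\ref{Main}), the minimum being over the sequences with $\pi(s_0)\prod_iT_i(s_{i-1},s_i)>0$.

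\section{Achievability of the yield of a schedule}\label{Ach}

The number of cycles in a good schedule may grow with $\ell$. The code therefore uses a random sample of the cycles, of a size which does not depend on $\ell$.

\begin{lem}\label{LA}
If $0\le\epsilon<\epsilon'<1$, then
\[
\underline r(\epsilon')\ge\liminf_{\ell\to\infty}C_\ell(\epsilon),\qquad
\overline r(\epsilon')\ge\limsup_{\ell\to\infty}C_\ell(\epsilon).
\]
\end{lem}

\begin{proof}
Fix $\gamma>0$ with $\epsilon+3\gamma\le\epsilon'$. For a given $\ell$, take a schedule, with finitely supported $\nu_i$, and $R>C_\ell(\epsilon)-\gamma$ such that $\Pr(Z<R)\le\epsilon$. Let $K$ be an integer to be chosen. Draw $j_1,\ldots,j_K$ independently with law $\tau$. Given these, draw $(F_h,X_h)\sim\nu_{j_h}$ independently, and let $G_h$ be a matrix provided by (\ref{Rev}) for this pair.

Consider first an ideal experiment, in which the state may be moved by any matrix in $\mathbb M$. For $i=1,\ldots,k$, do the following.
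\begin{itemize}
\item Apply $T_i$.
\item For each $h$ with $j_h=i$, apply $E_iF_h$, send $X_h$, and apply $G_h$.
\item Apply $E_i$.
\end{itemize}
Let $S_h$ and $S_h'$ be the states just before and after $X_h$ is sent, and let $Y_h$ be the corresponding output.

Since $T_i=T_iE_i$, the state after $T_i$ lies in a recurrent class $\Gamma_i$ of $E_i$. By (\ref{Rev}), it is back in $\Gamma_i$ after each $G_h$ of stage $i$. Each application of $E_i$ then redraws it from $\mu_{\Gamma_i}$, whatever happened before. Hence $\Gamma=(\Gamma_1,\ldots,\Gamma_k)$ is independent of $(j_h)$ and has the law of the sequence of classes of $U_1,\ldots,U_k$. We may thus regard $Z$ as a function of $\Gamma$. Moreover, given $\Gamma$ and $(j_h)$, the tuples $(S_h,X_h,Y_h,S_h')$ are independent, and $(S_h,X_h)$ has law $\mu_{\Gamma_i}*\nu_i$ with $i=j_h$.

Let $p_i$ be the law of the block under $\nu_i$, and put
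\[
Q_i(y,s'|s)=\sum_xp_i(x)W(y,s'|x,s),\qquad
\imath_h=\log\frac{W(Y_h,S_h'|X_h,S_h)}{Q_{j_h}(Y_h,S_h'|S_h)}.
\]
Given $\Gamma$ and $j_h=i$, the mean of $\imath_h$ is $\ell\Phi(\mu_{\Gamma_i}*\nu_i)$ plus a conditional relative entropy. So, given $\Gamma$ alone, the $\imath_h$ are independent and identically distributed with mean at least $\ell Z$.

Also given $\Gamma$, we have $\Pr(\imath_h<-z)\le2^{-z}$. Since $\imath_h\le-\log p_{j_h}(X_h)$, we have $\Pr(\imath_h>\ell a+z)\le2^{-z}$ as well. The conditional variance is therefore at most $B\ell^2$, where $B$ depends only on $a$. Choose $K\ge B/\gamma^3$. By Chebyshev's inequality,
\begin{align}\label{Dens}
\Pr\Big(\sum_h\imath_h<K\ell(R-\gamma)\Big)\le\epsilon+\gamma.
\end{align}

We now pass to the actual channel. The matrices applied before the first block, or between two consecutive blocks, multiply to a single element of $\mathbb M$. By compactness there is a $\Lambda$, independent of $\ell$ and of the schedule, such that every element of $\mathbb M$ is within $\gamma/K$, in total variation in every row, of some $P_w$ with $|w|\le\Lambda$. Replace the $K$ products by such connecting words, and pad the result at the end to any length $n\ge K(\ell+\Lambda)$. The joint law of the tuples $(S_h,X_h,Y_h,S_h')$ changes by at most $\gamma$ in total variation.

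Draw $\lceil2^{K\ell(R-2\gamma)}\rceil$ codewords in this way, independently given a common sequence $(j_h)$. The decoder accepts a codeword if $\sum_h\imath_h\ge K\ell(R-\gamma)$ for some choice of the $2K$ states and of the $K$ lengths of the connecting words. Here a term with zero numerator is $-\infty$. The decoder succeeds if only the transmitted codeword is accepted.

By (\ref{Dens}), the transmitted codeword is rejected with probability at most $\epsilon+2\gamma$. Given $(j_h)$, any other codeword is independent of the output. For each choice of states and lengths, its value of $2^{\sum_h\imath_h}$ therefore has mean at most $1$. So the probability that some other codeword is accepted is at most
\[
\big(m^2(\Lambda+1)\big)^K2^{-K\ell\gamma},
\]
which is at most $\gamma$ for large $\ell$. It follows that
\[
\log M(n,\epsilon')\ge K\ell\,(C_\ell(\epsilon)-3\gamma)
\]
for all large $\ell$ and all $n\ge K(\ell+\Lambda)$. Take $\ell=\lfloor n/K\rfloor-\Lambda$. As $n\to\infty$, this runs through all large integers, and $K\ell/n\to1$. Letting $\gamma\downarrow0$ gives both inequalities.
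\end{proof}

\section{Extraction of a schedule from a sequence of codes}\label{Conv}

Throughout this section, fix $\ell\ge1$, a real number $R$ and $0\le\epsilon<1$, and assume the following.
\begin{quote}
(H) Along some sequence of lengths $n\to\infty$, there are codes of size at least $2^{nR}$ whose error probabilities have upper limit at most $\epsilon$.
\end{quote}
We first select single codewords and pass to a limit in which the transmission occupies the time interval $[0,1]$. In this limit, $S_t$ is the state at time $t$, and $\theta_{tu}$ is the empirical law of the pairs (state, block) between times $t$ and $u$. Let $\mathbb T$ be the set of dyadic rationals in $[0,1]$.

\begin{lem}\label{LP}
Under (H), there are a process $(S_t,\Theta_t)_{t\in\mathbb T}$ and, for $t<u$ in $\mathbb T$, matrices $P_{tu}\in\mathbb M$ and laws $\nu_{tu}$ on $\mathbb M\times\mathbb A^\ell$, with the following properties.
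\begin{enumerate}
\item[(i)] $P_{tu}P_{uv}=P_{tv}$, and $P_{tu}\in FP_X\mathbb M$ almost surely under $\nu_{tu}$.
\item[(ii)] $S_0\sim\pi$, $\Theta_0=0$, and $\theta_{tu}=(\Theta_u-\Theta_t)/(u-t)$ is a law on $\mathbb C\times\mathbb A^\ell$. Given the past $\mathcal F_t$ of the process up to time $t$, the pair $(S_u,\theta_{tu})$ is drawn from a kernel depending only on $S_t$. For every $s$, under this kernel at $s$, the law of $S_u$ is $P_{tu}(s,\cdot)$ and the mean of $\theta_{tu}$ is $\delta_s*\nu_{tu}$.
\item[(iii)] For every partition $0=t_0<\cdots<t_q=1$ in $\mathbb T$,
\[
\Pr\Big(\sum_{j=1}^q(t_j-t_{j-1})\Phi(\theta_{t_{j-1}t_j})<R\Big)\le\epsilon.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix an integer $L$ and $\delta>0$. Pad the codes by fewer than $L\ell$ letters, so that $n=LN\ell$. Cut each codeword into $L$ pieces of $N$ blocks. Let $\omega$ record the whole output and the states at all block boundaries, including the initial state. For the $j$th piece, let $\hat p_j$ be the empirical law of the $N$ tuples $(s,x,y,s')$ belonging to its blocks. Let $\theta_j$ be its marginal on $(s,x)$. Let $\hat q_j(y,s'|s)$ be the conditional law it induces, taken uniform if $s$ does not occur.

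The $\hat q_j$ are functions of $\omega$. Define $\hat Q(\omega)$ as $\pi$ of the initial state times the product, over all pieces $j$ and their blocks, of $\hat q_j(y,s'|s)$. With fixed kernels in place of the $\hat q_j$, this would be a probability law. There are only polynomially many possible tuples $(\hat q_1,\ldots,\hat q_L)$, so $\sum_\omega\hat Q(\omega)\le n^{O(1)}$.

For the transmitted codeword $\mathbf x$, put
\[
\Psi=\frac1n\log\frac{\Pr(\omega|\mathbf x)}{\hat Q(\omega)}
=\frac1{L\ell}\sum_{j=1}^L\Big(H_{\hat p_j}(Y,S'|S)+\mathbf E_{\hat p_j}\log W(Y,S'|X,S)\Big).
\]
The right side is continuous on the compact set of tuples of laws supported where $W>0$. Each difference $\hat p_j(s,x,y,s')-\theta_j(s,x)W(y,s'|x,s)$ is an average of $N$ bounded martingale differences. Hence $\Psi-\frac1L\sum_j\Phi(\theta_j)\to0$ in probability, uniformly in $\mathbf x$.

For a uniform message from a code of size $M$, the probability of correct decoding together with $\Psi\le R-\delta/2$ is at most
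\[
M^{-1}2^{n(R-\delta/2)}\sum_\omega\hat Q(\omega),
\]
because the decoding sets are disjoint. This tends to zero. Averaging over the messages, we find that for large $n$ some codeword satisfies
\begin{align}\label{Word}
\Pr\Big(\frac1L\sum_{j=1}^L\Phi(\theta_j)<R-\delta\Big)\le\epsilon+\delta.
\end{align}

For each $p\ge1$, choose such a word with $L=2^p$ and $\delta=1/p$. For multiples $t<u$ of $2^{-p}$, make the following definitions. Let $S_t$ be the state after a fraction $t$ of the word, and put $\Theta_t=L^{-1}\sum_{j\le tL}\theta_j$. Let $P_{tu}$ be the matrix of the segment of the word between $t$ and $u$. Let $\nu_{tu}$ be the law of $(F,X)$, where $X$ is the block at a uniformly chosen position of this segment and $F$ is the matrix of the part of the segment before it. These objects satisfy (i) and (ii).

All the spaces involved are compact. A diagonal subsequence of the $p$ makes the matrices converge, and makes the laws $\nu_{tu}$, the kernels in (ii) and the finite-dimensional laws of the process converge weakly. Property (i) passes to the limit because the set
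\begin{align}\label{Closed}
\{(F,x,P):\ P\in FP_x\mathbb M\}
\end{align}
is closed. Property (ii) passes to the limit because the joint law of the states and increments over a partition is a finite sum of products of the kernels.

Finally, concavity shows that, for large $p$, the sum in (iii) is at least the average in (\ref{Word}). By weak convergence, the limiting sum is below $R-\delta$ with probability at most $\epsilon$, for every $\delta>0$. This gives (iii).
\end{proof}

If a small additional probability of failure is allowed, cycles can be found by magnifying the process at typical times.

\begin{lem}\label{LE}
Under (H), $C_\ell(\epsilon')\ge R$ whenever $\epsilon<\epsilon'<1$.
\end{lem}

\begin{proof}
The paths of $\Theta$ are Lipschitz, so they extend to $[0,1]$ and are differentiable almost everywhere. The sums in (iii) over the uniform dyadic partitions converge to $J=\int_0^1\Phi(\Theta'_t)\,dt$. Hence $\Pr(J<R)\le\epsilon$.

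Fix $0<\delta<\epsilon'-\epsilon$. By Fubini's theorem, for almost every $t$, the derivative $\Theta'_t$ exists almost surely. The average of $\Phi(\Theta'_t)$ over $k$ independent uniform times differs from $J$ by at most $a^2/k$ in mean square. We can therefore fix $k$ and times $0<t_1<\cdots<t_k<1$, at which the derivative exists almost surely, such that
\begin{align}\label{Sample}
\Pr\Big(\frac1k\sum_{i=1}^k\Phi(\Theta'_{t_i})<R-\delta\Big)\le\epsilon+\delta.
\end{align}

Let $t$ be one of these times. Choose $u_j\in\mathbb T$ with $0<u_{j+1}-t\le(u_j-t)/2$. Apply Ramsey's theorem to finer and finer finite covers of $\mathbb M$, and take a diagonal subsequence. We may then assume that $P_{u_{j'}u_j}$ tends to some $E\in\mathbb M$ as $j\to\infty$, uniformly in $j'>j$. By (i), $E^2=E$.

Put $\theta^j=\theta_{u_{j+1}u_j}$. By the spacing of the $u_j$, we have $\theta^j\to\Theta'_t$ almost surely and in $L^1$. Since $\theta^{j+2}$ is $\mathcal F_{u_{j+2}}$-measurable and $\theta^j-\theta^{j+2}\to0$ in $L^1$, it follows that
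\begin{align}\label{Pred}
\mathbf E[\theta^j|\mathcal F_{u_{j+2}}]\to\Theta'_t\quad\text{in }L^1.
\end{align}
By (ii), the left side of (\ref{Pred}) equals
\[
P_{u_{j+2}u_{j+1}}(S_{u_{j+2}},\cdot)*\nu_{u_{j+1}u_j}.
\]
Let $j\to\infty$ through a set of indices along which $\nu_{u_{j+1}u_j}$ converges to some $\nu$. Since (\ref{Closed}) is closed, $E\in FP_X\mathbb M$ almost surely under $\nu$. Multiplying on the left by $E$ shows that $(E,\nu)$ is a cycle. By (\ref{Pred}), its rate satisfies
\begin{align}\label{Rate}
\rho(S_{u_{j+2}})\to\Phi(\Theta'_t)\quad\text{in probability}.
\end{align}

Do this for every $t_i$, with a common set of indices $j$. We obtain times $u^i_j$ and cycles $(E_i,\nu_i)$; put $u^0_j=0$. After thinning the indices further, the transition matrix from time $u^{i-1}_{j+2}$ to time $u^i_{j+2}$ converges to some $T_i\in\mathbb M$. This matrix has the right factor $P_{u^i_{j+3}u^i_{j+2}}$, which tends to $E_i$. Hence $T_iE_i=T_i$.

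With $\tau_i=1/k$ we have a schedule. The joint law of the states at the times $u^i_{j+2}$ converges to that of its chain $(U_i)$. By (\ref{Rate}), its yield has the law of the average in (\ref{Sample}). Thus $C_\ell(\epsilon')\ge R-\delta$, and we let $\delta\downarrow0$.
\end{proof}

Lemma~\ref{LE} does not bound $C_\ell(0)$, since its schedules may have rare state sequences with low yield. To control every state sequence we need a different choice of cycles. It rests on the following combinatorial fact, proved in \ref{App}. A factor of a word is a string of consecutive letters.

\begin{lem}\label{LS}
Let $\mathbb G$ be a finite semigroup and let $\delta>0$. Every sufficiently long word over $\mathbb G$ contains disjoint factors with the following two properties. Each factor consists of three non-empty consecutive parts which have the same idempotent product. The middle parts together cover at least a fraction $1-\delta$ of the word.
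\end{lem}

\begin{lem}\label{LZ}
If (H) holds with $\epsilon=0$, then $C_\ell(0)\ge R$.
\end{lem}

\begin{proof}
The supports of $m\times m$ stochastic matrices form a finite semigroup under Boolean multiplication. Fix $0<\delta<1$, and apply Lemma~\ref{LS} to the supports of the matrices of a fine uniform dyadic partition. We obtain times
\[
0=z_0\le t_1<u_1<v_1<z_1\le\cdots\le t_k<u_k<v_k<z_k\le1
\]
such that $\sum_i(v_i-u_i)\ge1-\delta$, and such that $P_{t_iu_i}$, $P_{u_iv_i}$ and $P_{v_iz_i}$ have the same idempotent support $e_i$.

Put $B_i=P_{u_iv_i}$. All powers of $B_i$ have support $e_i$, so $B_i$ is strictly positive on each of its recurrent classes. Its powers therefore converge to an idempotent $E_i\in\mathbb M$ with the same recurrent classes. The support of $E_i$ is contained in $e_i$, and $E_iB_i=E_i$. By (i), $(E_i,\nu_{u_iv_i})$ is a cycle; call its rate $\rho_i$. Define a schedule by
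\[
T_i=P_{z_{i-1}t_i}E_i,\qquad \tau_i=\frac{v_i-u_i}{\sum_j(v_j-u_j)},
\]
where $P_{tt}$ is the identity.

Let $s_0,\ldots,s_k$ be any sequence of positive probability for this schedule, and let $\Gamma_i$ be the recurrent class of $E_i$ containing $s_i$. For $\sigma,\sigma'\in\Gamma_i$, use the kernel in (ii) to define
\[
\phi_i(\sigma,\sigma')=\mathbf E\big[\Phi(\theta_{u_iv_i})\,\big|\,S_{u_i}=\sigma,\ S_{v_i}=\sigma'\big].
\]
Since $B_i$ does not leave $\Gamma_i$, Jensen's inequality and (ii) give
\[
\sum_{\sigma,\sigma'\in\Gamma_i}\mu_{\Gamma_i}(\sigma)B_i(\sigma,\sigma')\phi_i(\sigma,\sigma')
\le\Phi(\mu_{\Gamma_i}*\nu_{u_iv_i})=\rho_i(s_i).
\]
So there are $\sigma_i,\sigma_i'\in\Gamma_i$ with $\phi_i(\sigma_i,\sigma_i')\le\rho_i(s_i)$.

We claim that the event
\[
\Omega=\{S_{u_i}=\sigma_i,\ S_{v_i}=\sigma_i'\text{ for all }i\}
\]
has positive probability. Since $T_i(s_{i-1},s_i)>0$, there is a state $\xi_i$ with $P_{z_{i-1}t_i}(s_{i-1},\xi_i)>0$ and $E_i(\xi_i,s_i)>0$. The row $E_i(\xi_i,\cdot)$ is then positive on all of $\Gamma_i$. Hence $e_i$ contains $(\xi_i,\sigma_i)$, as well as $(\sigma_i,\sigma_i')$ and $(\sigma_i',s_i)$. Starting from $s_0$, the process can thus visit $\xi_i,\sigma_i,\sigma_i',s_i$ at the times $t_i,u_i,v_i,z_i$, for every $i$. This proves the claim.

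By (iii), the sum for the partition formed by the $u_i$ and $v_i$ is at least $R$ almost surely. Take its expectation given $\Omega$. By (ii), the interval $[u_i,v_i]$ contributes $(v_i-u_i)\phi_i(\sigma_i,\sigma_i')$. The other intervals contribute at most $\delta a$ in all. Therefore
\[
R\le\sum_i(v_i-u_i)\phi_i(\sigma_i,\sigma_i')+\delta a\le\sum_i\tau_i\rho_i(s_i)+\delta a.
\]
The sequence was arbitrary, so $C_\ell(0)\ge R-\delta a$. Let $\delta\downarrow0$.
\end{proof}

\section{Capacity and $\epsilon$-capacity of an arbitrary FSMC}\label{Cap}

\begin{thm}\label{T1}
Consider any FSMC with any initial state distribution, used without feedback.
\begin{enumerate}
\item[(a)] The capacity satisfies
\[
C=C^{\rm opt}=\lim_{\ell\to\infty}C_\ell(0)=\inf_{\ell\ge1}C_\ell(0).
\]
\item[(b)] For every $\epsilon\in(0,1)$ outside a countable set, the following two limits exist and are equal:
\[
\lim_{n\to\infty}\frac1n\log M(n,\epsilon)=\lim_{\ell\to\infty}C_\ell(\epsilon).
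\]
\end{enumerate}
\end{thm}

\begin{proof}
Every $R<C^{\rm opt}$ satisfies (H) with $\epsilon=0$. Lemmas~\ref{LZ} and~\ref{LA} give
\[
C^{\rm opt}\le\inf_\ell C_\ell(0)\le\liminf_\ell C_\ell(0)\le C\le C^{\rm opt}.
\]
Lemma~\ref{LA} also gives $\limsup_\ell C_\ell(0)\le C^{\rm opt}$. This proves (a).

For (b), let $0<\epsilon_1<\epsilon_2<\epsilon<\epsilon_3<1$. Every $R<\overline r(\epsilon_1)$ satisfies (H) with error level $\epsilon_1$. Lemmas~\ref{LE} and~\ref{LA} give
\begin{align*}
\overline r(\epsilon_1)&\le\liminf_\ell C_\ell(\epsilon_2)\le\underline r(\epsilon)\le\overline r(\epsilon),\\
\overline r(\epsilon_1)&\le\liminf_\ell C_\ell(\epsilon)\le\limsup_\ell C_\ell(\epsilon)\le\overline r(\epsilon_3).
\end{align*}
So (b) holds wherever $\overline r$ is continuous. As $\overline r$ is monotone, it has at most countably many discontinuities.
\end{proof}

\section{The numbers which are capacities of rational FSMCs}\label{Val}

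Call an FSMC rational if $c$ and $\pi$ take rational values. The definition of $C$ has the form $\inf\sup\inf$ of computable quantities, which places it at the third level of the arithmetical hierarchy of real numbers \cite{ZW}. Theorem~\ref{T1} brings it down to the second level. We show that there is no further restriction.

\begin{thm}\label{T2}
A real number $\alpha\ge0$ is the capacity of a rational FSMC if and only if it is the upper limit of a computable sequence of rationals. Such a sequence can be computed from the channel. Given a rational FSMC, whose alphabets are part of the input, and a rational $r$, the problem of deciding whether $C\ge r$ is $\Pi^0_2$-complete.
\end{thm}

\begin{proof}
\emph{Necessity.} For a rational FSMC and $j\ge2$, the integer $M(n,1/j)$ is computable by exhaustive search. The numbers $u_j=\sup_{n\ge j}r_n(1/j)$ decrease to $C^{\rm opt}$, which equals $C$ by Theorem~\ref{T1}. Enumerate without repetition the pairs of integers $(j,i)$ with $j\ge2$, $i\ge-1$ and $i/j<u_j$, and output $i/j$ for each. Every $j$ contributes finitely many outputs, the largest of which is within $1/j$ of $u_j$. So the upper limit of the outputs is $C$.

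Also, $C\ge r$ if and only if for every $j\ge2$ there is an $n\ge j$ with $r_n(1/j)>r-1/j$. This is a $\Pi^0_2$ condition.

\emph{A program for $\alpha$.} The case $\alpha=0$ is trivial, so let $\alpha>0$ be the upper limit of a computable sequence. Choose an integer $b\ge1$ and a rational $\kappa\in(0,1]$ with $\beta=2\alpha/(b\kappa)\in(1/2,1)$. There is a computable sequence of dyadic rationals $q_j\in[0,1)$ with upper limit $\beta$.

A program will be a finite directed graph with an initial and a final vertex. It has finitely many integer counters, initially zero. Each edge adds $1$ or $-1$ to a counter, or asserts that a counter is zero, or prints a binary digit of one of two numbers $g,d\in[0,1)$. Digits are printed least significant first. A run is a path from the initial to the final vertex. It is valid if all its assertions are true.

There is a program whose valid runs print exactly the pairs $(g,d)=(q_j,2^{-j})$, $j\ge1$. It guesses $j$ and then simulates a counter machine \cite{Minsky} which prints the pair. The only missing instruction is the test that a counter is positive. To perform it, move one or more units to a spare counter and assert that the first counter is zero; then move units back and assert that the spare counter is zero. By emptying the counters at the end, we may arrange that every run ends with an assertion on every counter.

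For a run $w$, put
\[
\lambda(w)=\prod_{\text{assertions in }w}\frac{8^{\Delta}+8^{-\Delta}}2,
\]
where $\Delta$ is the net change of the asserted counter since its previous assertion, or since the beginning. Then $\lambda(w)=1$ if $w$ is valid, and $\lambda(w)>4$ otherwise.

\emph{The channel.} An input letter consists of $b$ data bits and a command. A command is an edge of the program, or \textsf{start}, or \textsf{end}. The states are \textsf{Good}, \textsf{Idle}, \textsf{Dead}, \textsf{Lost} and finitely many working states. A working state records a vertex, a mode A or B, a sign for each counter, and one register bit for each of $g$ and $d$. The initial state is \textsf{Idle}.

In state \textsf{Good} the output is the data. In all other states it consists of $b$ fresh uniform bits. The state transitions do not depend on the data or the output. To \emph{open a trial} means to enter a working state at the initial vertex, with both registers zero, and with mode and signs independent and uniform. The transitions are as follows.
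\begin{itemize}
\item \textsf{Dead} is absorbing. From every other state, \textsf{start} opens a trial. No other command changes \textsf{Good} or \textsf{Idle}, and edges do not change \textsf{Lost}.
\item In a working state, an edge which does not begin at the current vertex leads to \textsf{Lost}. On any other edge the trial survives with probability $1/8$, with one exception: in mode B, if the edge adds $\eta=\pm1$ to a counter with sign $\sigma=\pm1$, the probability is $8^{\sigma\eta-1}$. A trial which does not survive goes to \textsf{Lost}.
\item A surviving trial moves along the edge. An assertion redraws the sign of its counter. A printed digit overwrites its register with probability $1/2$.
\item In \textsf{Lost}, or in a working state away from the final vertex, \textsf{end} opens a new trial. At the final vertex, \textsf{end} makes a \emph{decision}. Mode B leads to \textsf{Idle}. Mode A leads to \textsf{Dead} if the $d$-register is $1$. If the $d$-register is $0$ and the $g$-register is $1$, it leads to \textsf{Good} with probability $\kappa$. All remaining cases lead to \textsf{Idle}.
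\end{itemize}

A trial can reach a decision only if its edges form a run $w$. It does so in mode A with probability $\frac128^{-|w|}$. Averaging over the signs, it does so in mode B with probability $\frac128^{-|w|}\lambda(w)$. On survival, the registers are independent and equal $1$ with the printed probabilities $g$ and $d$. Given a decision, the probabilities of \textsf{Good} and \textsf{Dead} are therefore
\begin{align}\label{Out}
\gamma(w)=\frac{\kappa g(1-d)}{1+\lambda(w)},\qquad
\zeta(w)=\frac d{1+\lambda(w)}.
\end{align}
Put $\gamma^*=\kappa\beta/2$, so that $b\gamma^*=\alpha$.

\emph{The capacity is at least $\alpha$.} Let $w_j$ be a valid run printing $(q_j,2^{-j})$. Consider the command word $\textsf{start}\,(w_j\,\textsf{end})^N$. Let $N\to\infty$, and then let $j\to\infty$ along a sequence with $q_j\to\beta$. By (\ref{Out}), the matrices converge to an idempotent $E\in\mathbb M$. It fixes \textsf{Dead}, and takes every other state to \textsf{Good} with probability $\gamma^*$ and to \textsf{Idle} otherwise.

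Let $F$ be the identity, and let $X$ consist of $\ell$ commands \textsf{end} with uniform data. Then $EP_X=E$, so this is a cycle. Its rate on the class $\{\textsf{Good},\textsf{Idle}\}$ is $b\gamma^*$. Taking $k=1$ and $T_1=E$ gives $C_\ell(0)\ge\alpha$ for all $\ell$. By Theorem~\ref{T1}, $C\ge\alpha$.

\emph{The capacity is at most $\alpha$.} Fix $0<\delta<1$. Invalid runs have $\gamma(w)\le\kappa/5<\gamma^*$. A valid run printing $(q_j,2^{-j})$ has $\zeta(w)=2^{-j-1}$, and has $\gamma(w)\le\gamma^*+\delta$ except for finitely many $j$. So there is a $D\ge1$ such that, for all runs,
\begin{align}\label{Pen}
\gamma(w)\le\gamma^*+\delta+D\zeta(w).
\end{align}

Take any input word of length $n$, and cut it into epochs, each beginning at a \textsf{start}. Before the first epoch the state is \textsf{Idle}. Simulate the epochs independently, as if none began in \textsf{Dead}. The true process can be taken to agree with the simulation until it enters \textsf{Dead}. An epoch contains at most one decision, so its probabilities $\gamma$ and $\zeta$ of reaching \textsf{Good} and \textsf{Dead} also satisfy (\ref{Pen}).

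Call the first epoch with $\zeta>\delta/D$ critical. Consider the epochs before it, or all epochs if none is critical. The simulated time in \textsf{Good} during these has mean at most $n(\gamma^*+2\delta)$. Put $\gamma'=\gamma^*+3\delta$. By Markov's inequality, this time is at most $n\gamma'$ with probability at least $\delta/\gamma'$. Independently, a critical epoch reaches \textsf{Dead} with probability greater than $\delta/D$, and then the true process spends no further time in \textsf{Good}. Hence, for every input word, the number $V$ of letters sent in state \textsf{Good} satisfies
\[
\Pr(V\le n\gamma')\ge\frac{\delta^2}{D\gamma'}.
\]

Given the states, each output word has probability at most $2^{-b(n-V)}$. For a code of size $M$, the probability of correct decoding together with $V\le n\gamma'$ is thus at most $2^{bn\gamma'}/M$. So the error probability stays bounded away from zero at every rate above $b\gamma'$. Letting $\delta\downarrow0$ gives $C\le\alpha$.

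\emph{Completeness.} Given a Turing machine, put $q_j=3/4$ if it prints at step $j$, and $q_j=5/8$ otherwise. Take $b=\kappa=1$. The construction above is effective. It produces a channel of capacity $3/8$ if the machine prints infinitely often, and $5/16$ otherwise. Printing infinitely often is a $\Pi^0_2$-complete property.
\end{proof}

\section{Recapitulation, discussions and research directions}

\subsection{Recapitulation}

The capacity of every FSMC without feedback is the limit of the max-min mutual information expressions $C_\ell(0)$. From good codes along any sequence of lengths we extracted schedules for every $\ell$, and from these schedules we built codes of all large lengths. The resulting equality of the ordinary and optimistic capacities, together with a matching construction, determines which numbers are capacities of rational FSMCs.

\subsection{Discussions and research directions}

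\begin{itemize}
\item More than one cycle can be necessary. Let the state be $(h,z)\in\{1,2\}^2$. The component $h$ never changes, and equals $1$ with probability $2/3$. The component $z$ starts at $1$, and an input command switches it to $2$ for good. One data bit passes without noise when $h=z$; otherwise the output is a uniform bit.

Here $\mathbb M$ consists of the identity and the switch. In any cycle of a schedule, one value of $h$ has rate $0$ and the other has rate at most $1$. A single cycle thus guarantees nothing, whereas two cycles of equal weight show that $C=1/2$. Gallager's lower and upper capacities are $0$ and $1$, and $\frac1n\max I(X^n;Y^n)$ tends to $2/3$.

\item The formula simplifies in familiar cases. If the state never changes, then $\mathbb M$ contains only the identity. Concavity reduces $C_\ell(0)$ to $\max_{p_X}\min_sI(X;Y|S=s)$, with $s$ in the support of $\pi$. This is the capacity of an averaged channel \cite{Ahlswede}.

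If $\mathbb M$ contains the matrix $E$ all of whose rows are $\pi$, then every random block gives a cycle at $E$. Theorem~\ref{T1} and Fano's inequality then yield $C=\lim\frac1n\max I(X^n;Y^n)$. This covers channels which can be reset, such as those of \cite{EG}, and also channels which can only be reset approximately.

\item The characterization differs from an FLC in that $\ell$ and $k$ are unbounded, and in that membership in $\mathbb M$ replaces polynomial constraints. The number of cycles is under control. The proof of Lemma~\ref{LZ} gives, for every $\ell$, a schedule whose yield is always at least $C-\delta$, with $k$ bounded in terms of $m$, $a$ and $\delta$ only.

The formula is nevertheless not an algorithm, and no correct formula can be. Some upper limits of computable sequences are not limits of computable sequences \cite{ZW}, and by Theorem~\ref{T2} the non-negative ones are capacities.

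\item We have not treated the exceptional values of $\epsilon$ in Theorem~\ref{T1}(b). Nor have we treated feedback or Markoff networks, both of which are raised in \cite{Agarwal}. With feedback, connecting words would become adaptive strategies, and the finite semigroup of supports in Lemma~\ref{LZ} has no evident replacement. With several transmitters, the word which undoes a block may depend on inputs that no single transmitter knows.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{LS}}\label{App}

We use the factorization forest theorem of Simon \cite{Simon}, which states the following. For every finite semigroup $\mathbb G$ there is an integer $h$ such that every non-empty word over $\mathbb G$ is the sequence of leaves of an ordered tree of height at most $h$, in which every inner node is of one of two kinds. Either it has two children, or the factors below its children all have the same idempotent product.

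We prove the following statement by induction on the height $h$. For $0<\delta\le1$ there is a constant $D(h,\delta)$ such that every word of length $L$ with such a tree has disjoint three-part factors, as in the lemma, which leave at most $\delta L+D(h,\delta)$ positions outside their middle parts. The lemma follows by using $\delta/2$ and taking $L$ large.

For a single letter take $D(0,\delta)=1$. If the root has two children, apply the induction hypothesis, with $\delta/2$, to both.

Otherwise, all children of the root have the same idempotent product $e$. Call a child short if its length is at most $\delta L/4$, and long otherwise. There are fewer than $4/\delta$ long children. If some child lies strictly between the first and the last short child, take these two as outer parts, and everything between them as a middle part. All three parts have product $e$. If there is no such child, then there are at most two short children, and we leave them uncovered.

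In either case at most $\delta L/2$ positions have been lost, and all remaining children are long. Applying the induction hypothesis to them with $\delta/2$ loses at most $\delta L/2+(4/\delta)D(h-1,\delta/2)$ further positions. So $D(h,\delta)=(4/\delta)D(h-1,\delta/2)$ works for both kinds of root. \qed

\end{document}
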